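# Learning Rational Fourier Tensor Trains of Fixed Rank and Degree in Polynomial Time From Exact Values at Random Algebraic Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Fourier series in $d$ variables whose coefficients form a low-rank tensor train has few parameters, but this does not make it easy to learn. Alternating least squares has only local guarantees, and the known polynomial-time algorithms for arbitrary tensor trains choose their own nodes. This paper shows that random nodes suffice. If the rank and the number of frequencies per variable are fixed, every tensor train with rational cores can be recovered exactly, with time and sample size polynomial in $d$ and the bit length. No genericity, incoherence or conditioning is assumed. The nodes may be arbitrary apart from logarithmically many random trailing bits per coordinate. The values must be exact, although each may be an outlier with probability $1/4$. For nodes with rational sines and cosines, the guarantee assumes the generalized Riemann hypothesis. For nodes defined over a suitable fixed cyclotomic field, it is unconditional. The algorithm reads the cores off the divisibility of the outputs by small primes. Its exponent is large, and its interest is theoretical.**

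***Index Terms*—Tensor Train Format, Fourier Series, Learning From Random Samples, Lattice Reduction, Curse of Dimensionality**

## I. Introduction

Consider an unknown finite Fourier series

$$f(\mathbf x)=\sum_{\mathbf l\in\mathcal I^d}c_{\mathbf l}\,\mathrm e^{-2\pi\mathrm i\,\mathbf l^T\mathbf x/p},\qquad c_{\mathbf l}=\mathbf G_1(l_1)\cdots\mathbf G_d(l_d),\tag{1}$$

where $\mathcal I=\{-m/2,\dots,m/2-1\}$, $m$ is even and $p\ge1$. The matrices $\mathbf G_k(l)$ have at most $r$ rows and columns, so the coefficients form a tensor train of rank at most $r$ [2]. The task is to find $f$ from outputs $y[1],\dots,y[N]$ observed at random nodes $\mathbf x[1],\dots,\mathbf x[N]$.

Wahls, Koivunen, Poor and Verhaegen [1] proposed this model as a way around the curse of dimensionality. Related models appear in [3], [4]. The algorithm in [1] is alternating least squares. One iteration has a cost linear in $d$, but the convergence guarantee is local and needs a condition on the Hessian [5]. This leaves open whether the model can be learned in time polynomial in $d$, even without noise and for fixed $m$ and $r$.

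Polynomially many samples are enough statistically [6]. A learner that chooses its nodes can also finish in polynomial time [7], [8], and cross interpolation is the numerical counterpart of this fact [9], [10]. With random nodes, the guarantee for spectral learning in [11] needs at least $m^d$ samples, and the guarantee for tensor train completion in [12] needs at least about $m^{d/2}$. On discrete alphabets, random automata can be learned [13], while the worst case is hard under cryptographic assumptions [14].

The closest earlier result is that of Song, Zadik and Bruna [15]. They recover a single cosine from nearly exact random samples by lattice reduction, and show that slight noise makes this problem hard. Their method inverts the cosine to obtain linear relations modulo one. A general product of matrices offers no such inversion.

In this paper, we give a polynomial-time algorithm that recovers *every* series (1) with rational cores and fixed $m,r$ from exact values at random nodes. It tolerates random outliers. It needs the generalized Riemann hypothesis (GRH) if the nodes have rational sines and cosines, and no hypothesis if they are defined over a suitable fixed number field. The same result holds for rank-one measurements with fixed mode size. To our knowledge, no polynomial-time worst-case guarantee from random nodes was known for general fixed rank.

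The idea is to measure the outputs with a different absolute value. On real nodes, the partial products of the cores can be unitary, so their size reveals nothing. Over the complex numbers, including points at infinity, they must degenerate somewhere. Modulo powers of a suitable small prime, a random node lands on such a degeneration with inverse polynomial probability. The output is then unusually divisible by that prime, and this yields a linear congruence for one core.

The change of absolute value recalls the proof of the Tits alternative [16]. Using GRH to pass from complex solutions to small primes follows Koiran [17]. Accumulating congruences in a lattice and discarding its long vectors is borrowed from polynomial factorization [18], [19].

Section II states the results. Section III presents and analyzes the algorithm. Section IV discusses the precision that it needs, and Section V concludes. The main proposition is proved in the appendix.

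## II. Exact Recovery From Random Nodes

This section first describes the nodes. It then states a recovery theorem for homogeneous polynomials and derives the result for Fourier series.

Exact samples require a number system. For an odd prime $\ell$, let

$$\mathcal O:=\mathbb Z[2\cos(2\pi/\ell)]\subset\mathbb R,\qquad g:=(\ell-1)/2.$$

An element of $\mathcal O$ is stored as $g$ integer coordinates in the power basis. The main case is $\ell=3$, where $\mathcal O=\mathbb Z$.

A random vector in $\mathcal O^\nu$ is *$(Q,H)$-spread* if its $g\nu$ coordinates are bounded by $H$ in absolute value and, for every integer $1\le t\le Q$, each residue class modulo $t$ has probability between $(1-1/Q)t^{-g\nu}$ and $2t^{-g\nu}$.

Let $\mathbf u_1,\dots,\mathbf u_d$ be blocks of $\nu$ variables each. Denote by $\mathcal P_k$ the integer polynomials in $\mathbf u_1,\dots,\mathbf u_k$ that are homogeneous of degree $n$ in every block. We call them *forms*. Each block has $m=\binom{n+\nu-1}{n}$ monomials of degree $n$. The norm $\|\cdot\|$ of a form is the Euclidean norm of its coefficients. For every $k$, a form $F\in\mathcal P_d$ expands as

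$$F=\sum_\mu F_\mu(\mathbf u_1,\dots,\mathbf u_k)\,\mu(\mathbf u_{k+1},\dots,\mathbf u_d),\tag{2}$$

where $\mu$ runs over monomials. The $F_\mu$ are the *$k$-columns* of $F$. The coefficients of $F$ form a tensor train of rank at most $r$ if and only if, for every $k$, the $k$-columns span a space of dimension at most $r$ [2]. We then say that $F$ has rank at most $r$.

The results hold in either of two cases.

- **(A)** $\mathcal O=\mathbb Z$, and GRH holds for Dedekind zeta functions.
- **(B)** $\ell\equiv1\pmod{\ell_0}$, where $\ell_0$ depends only on $(\nu,n,r)$ and is defined in the appendix. Such primes $\ell$ exist by Dirichlet's theorem.

**Theorem 1.** *Fix $\nu\ge2$, $n,r\ge1$ and $\ell$, and assume (A) or (B). There are constants $C,\gamma$ and an algorithm with the following property. Let $M,H\ge2$ and $s:=\lceil d\log_2H+\log_2M\rceil$. Let $F\in\mathcal P_d$ have rank at most $r$ and $\|F\|\le M$, and let $\Delta\le M$ be a positive integer. Let $N,Q\ge Cs^\gamma$, and let $(\mathbf u[i],y[i])$, $i=1,\dots,N$, be independent samples. Suppose that the $d$ blocks of each $\mathbf u[i]$ are independent and $(Q,H)$-spread, and that*

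$$\Pr\big(y[i]=F(\mathbf u[i])/\Delta\;\big|\;\mathbf u[i]\big)\ge3/4.\tag{3}$$

*Given $M$, $H$ and the samples, the algorithm runs in time polynomial in $s$. With probability at least $0.95$, it returns $F/\Delta$ as a tensor train of rank at most $r$. In case (A), one can take $\gamma=O(\nu r(rn)^r+m(n+1)^{r-1})$ with an absolute implied constant.*

*Proof:* See Section III. ■

Time is counted in bit operations. The distributions need not be known or identical. For $n=1$, the samples are rank-one measurements $\langle\mathbf C,\mathbf u_1\otimes\cdots\otimes\mathbf u_d\rangle$ of a tensor train $\mathbf C$.

For Fourier series, we take $\nu=2$. A nonzero block $\mathbf u_k=(a_k,b_k)$ represents the coordinate

$$x_k=\frac p\pi\arg z_k,\qquad z_k:=a_k+\mathrm ib_k.\tag{4}$$

If $\mathcal O=\mathbb Z$, these are exactly the points, modulo the period, at which $2\pi x_k/p$ has rational sine and cosine.

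**Corollary 2.** *Fix $m$, $r$ and $\ell$, and assume (A) or (B) for the parameters $(2,m-1,2r)$. There are constants $C,\gamma$ such that the following holds. Let $f$ be any series (1) whose core entries have rational real and imaginary parts of at most $\beta$ bits, and put $s:=d(\beta+\log_2H)$. Suppose that $N\ge Cs^\gamma$ independent samples are given. Suppose that each node arises through (4) from independent, nonzero, $(Q,H)$-spread blocks with $Q\ge Cs^\gamma$, and that, given its node, each output equals $f(\mathbf x[i])$ with probability at least $3/4$. Then, given $\beta$ and $H$, cores of rank at most $r$ that represent $f$ exactly can be computed in time polynomial in $s$, with probability at least $0.9$. In case (A), $\gamma=(mr)^{O(r)}$.*

*Proof:* By (4), $\mathrm e^{-2\pi\mathrm ilx_k/p}=(\bar z_k/z_k)^l$. Hence

$$\Phi(\mathbf u):=f(\mathbf x)\prod_{k=1}^dz_k^{m/2-1}\bar z_k^{m/2}=\sum_{\mathbf l}c_{\mathbf l}\prod_{k=1}^dz_k^{m/2-1-l_k}\bar z_k^{m/2+l_k}.$$

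The $m$ possible factors for block $k$ are a basis, over $\mathbb Q(\mathrm i)$, of the homogeneous polynomials of degree $m-1$ in $(a_k,b_k)$. Thus $\Phi$ has rank at most $r$, and its real and imaginary parts have rank at most $2r$.

Multiplication by the product $\Delta$ of all denominators in the cores makes both parts integral. Their norms and $\Delta$ are at most $2^{O(d\beta)}$. Each sample of $f$ gives a sample of both parts, so Theorem 1 recovers them. Combine the two trains, undo the change of basis in each core, and minimize the ranks as at the end of the proof of Theorem 1. ■

*Remark 3.* Two examples show how little is required of the nodes.

1) *Uniform nodes.* Let $\mathcal O=\mathbb Z$, and draw $z_k$ uniformly from the nonzero Gaussian integers with $|z|\le H$ and $|\arg z|\le\pi/(2p)$. A residue class modulo $t\le H$ contains $\pi H^2/(2pt^2)+O(H/t)$ of them. The block is therefore spread once $H$ exceeds a constant times $pQ^2$. The distribution function of $x_k$ is within $O(p/H)$ of the uniform one on $[-0.5,0.5]$. A value of $H$ polynomial in $p$, $d$ and $\beta$ suffices.

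2) *Arbitrary nodes.* Represent any given nodes approximately by Gaussian integers of modulus about $2^B$, where $2^B$ is much larger than $Q^2$. Add to each of the $2g$ coordinates of every block an independent uniform integer from $[0,2gQ^2)$. The blocks become spread, and each $x_k$ moves by $O(pQ^22^{-B})$. Only $O(\log s)$ trailing bits per coordinate need to be random.

## III. Learning The Cores From Divisibility

The algorithm makes one sweep over the cores. At position $k$, it maintains a lattice of bounded rank that contains all $k$-columns. Moving to the next position multiplies this rank by $m$. Congruences learned from the samples bring it down again.

We use the constants

$$D_0:=(n+1)^{r-1},\quad D_1:=mD_0,\quad E:=(rn)^r,\quad\kappa:=g(\nu rE+D_1)+3.$$

Put $Y:=C_0s^5$ for a sufficiently large integer constant $C_0$. From now on, constants may depend on $\nu,n,r,\ell$, but implied constants do not depend on $C_0$. With $\gamma:=5(\kappa+1)$ and a suitable $C$, both $N$ and $Q$ are at least $(2Y)^{\kappa+1}$.

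### A. Lattices That Contain The Columns

A list $\mathbf U=(U_1,\dots,U_D)^T$ of linearly independent forms in $\mathcal P_k$ is *admissible* if $D\le D_1$, all $\|U_j\|\le2^{D_1}M$, and every $k$-column can be written as

$$F_\mu=\mathbf c_\mu^T\mathbf U,\qquad\mathbf c_\mu\in\mathbb Z^D.\tag{5}$$

The empty list is allowed if $F=0$. The next lemma keeps the numbers from growing during the sweep.

**Lemma 4** (After [18], [19])**.** *Let a lattice in $\mathcal P_k$ of rank at most $D_1$ contain all $k$-columns. Compute an LLL-reduced basis. Delete the last basis vector as long as its Gram–Schmidt vector is longer than $M$. The remaining list is admissible.*

*Proof:* A lattice vector with a nonzero last coordinate is at least as long as the last Gram–Schmidt vector. Since $\|F_\mu\|\le M$, no deletion loses a column. If $D\ge1$ vectors remain, the last Gram–Schmidt vector satisfies $\|U_D^*\|\le M$. Reducedness gives $\|U_j\|^2\le2^{D-1}\|U_D^*\|^2$ for $j\le D$ [18, (1.7)]. ■

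### B. Congruences That The Samples Reveal

A prime $q$ is *inert* if $\mathcal O/q\mathcal O$ is a field. The exponent of $q$ then defines a valuation $v_q$ on the fraction field of $\mathcal O$. All primes are inert if $\mathcal O=\mathbb Z$. In general, all primes that are primitive roots modulo $\ell$ are inert. By the prime number theorem for progressions, $(Y,2Y]$ contains $\Omega(Y/\log Y)$ inert primes. Below, $q$ always denotes one of them.

**Lemma 5** (Schwartz–Zippel bound)**.** *A nonzero polynomial over $\mathcal O/q\mathcal O$ of degree at most $n'$ in each of $k$ independent spread blocks vanishes with probability at most $2kn'/Y$. The same holds for a nonzero integer polynomial evaluated in $\mathcal O$.*

*Proof:* For one block, at most a fraction $n'/q$ of the residue classes are zeros, and each class has at most twice its uniform probability. For more blocks, apply induction to a nonzero coefficient with respect to the last block. For an integer polynomial, divide by the greatest common divisor of the coefficients and reduce modulo $q$. ■

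Let $\mathbf U$ be admissible, and let $(\mathbf u,y)$ be a sample with $\mathbf U(\mathbf u)\neq\mathbf 0$. Define

$$e:=\min_jv_q(U_j(\mathbf u)),\qquad\boldsymbol\sigma:=q^{-e}\mathbf U(\mathbf u)\bmod q.$$

The nonzero vector $\boldsymbol\sigma$, taken up to a scalar factor, is the *signature* of the sample at $q$. It depends only on the first $k$ blocks. The sample is a *hit* if $v_q(y)>e$. The learner can compute signatures and recognize hits.

A signature is *valid* if $\mathbf c_\mu^T\boldsymbol\sigma=0$ in $\mathcal O/q\mathcal O$ for all $\mu$. A valid signature is thus a congruence that all columns satisfy. Validity can be tested by counting hits.

**Lemma 6.** *Condition on the first $k$ blocks of a sample. If its signature at $q$ is invalid, it is a hit with probability at most $1/3$. If the signature is valid and $q\nmid\Delta$, it is a hit with probability at least $3/4$.*

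*Proof:* By (2) and (5),

$$q^{-e}F(\mathbf u)\equiv\sum_\mu(\mathbf c_\mu^T\boldsymbol\sigma)\,\mu(\mathbf u_{k+1},\dots,\mathbf u_d)\pmod q.$$

For a valid signature, the right side is zero. If also $q\nmid\Delta$, every correct output is a hit, and (3) applies.

For an invalid signature, the right side is a nonzero polynomial. A correct output can be a hit only if this polynomial vanishes, because $v_q(F(\mathbf u)/\Delta)\le v_q(F(\mathbf u))$. By (3) and Lemma 5, a hit has probability at most $1/4+2dn/Y\le1/3$. ■

The following proposition is the main step. It says that valid signatures are common whenever the list is too long, whatever the cores are.

**Proposition 7.** *Assume (A) or (B), and let $\mathbf U$ be admissible with $D>D_0$. With probability at least $(2Y)^{-g\nu rE-1}$, a sample has a valid signature at some inert prime $q\in(Y,2Y]$ that does not divide $\Delta$.*

*Proof:* See the appendix. ■

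### C. The Sweep

**Algorithm 1** Recovery of a tensor train from congruences

> Start with $\mathbf U=(1)$. For $k=1,\dots,d$:
>
> - Replace $\mathbf U$ by the products of its members with the $m$ monomials of degree $n$ in $\mathbf u_k$.
> - While the length $D$ of $\mathbf U$ exceeds $D_0$, perform a *round*:
>   1. Take $(2Y)^\kappa$ unused samples. Find an inert prime $q\in(Y,2Y]$ and a signature $\boldsymbol\sigma$ that is shared by at least $Y$ of them, with hits on at least half of the samples that share it.
>   2. Apply Lemma 4 to the lattice $\{\mathbf c^T\mathbf U:\mathbf c\in\mathbb Z^D,\ \mathbf c^T\boldsymbol\sigma=0\text{ in }\mathcal O/q\mathcal O\}$. Replace $\mathbf U$ by the result.
>
> Take $400D_1$ unused samples. Return a rational combination of $\mathbf U$ that fits at least two thirds of them.
>
> Report failure if a search is unsuccessful or more than $Y$ rounds are needed.

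*Proof of Theorem 1:* *Admissibility.* The list $(1)$ is admissible at $k=0$. Every $k$-column is a sum of $(k-1)$-columns multiplied by monomials in $\mathbf u_k$. Multiplication by these monomials preserves norms and linear independence, and it increases the length from at most $D_0$ to at most $D_1$. The extended list is therefore admissible. By Lemma 4, a round that selects a valid signature also preserves admissibility.

*Number of rounds.* The lattice of a nonempty admissible list has covolume at least one, since its Gram determinant is a positive integer. By Hadamard's inequality, the covolume is at most $(2^{D_1}M)^{D_1}$. The sublattice in Step 2 has index at least $q$ because $\boldsymbol\sigma\ne\mathbf 0$. Each round thus either shortens the list or multiplies the covolume by at least $q$. There are $O(\log M)$ rounds for each $k$, and $O(s^2)\le Y$ in total. In particular, $N$ samples suffice.

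*Success of a round.* Condition on the earlier rounds, and suppose that $\mathbf U$ is admissible. There are at most $(2Y)^{gD_1+1}$ pairs $(q,\boldsymbol\sigma)$. By Proposition 7 and the choice of $\kappa$, some valid pair with $q\nmid\Delta$ is shared by at least $2Y$ samples in expectation. By Chernoff's bound, it is shared by at least $Y$ samples, except with probability $\mathrm e^{-Y/4}$.

Now condition on the first $k$ blocks of all samples of the round. By Lemma 6 and Hoeffding's inequality, this pair fails the test on hits with probability at most $\mathrm e^{-Y/8}$. Each invalid pair passes Step 1 with probability at most $\mathrm e^{-Y/18}$. Hence all rounds select valid signatures, except with probability

$$Y\big(\mathrm e^{-Y/4}+\mathrm e^{-Y/8}+(2Y)^{gD_1+1}\mathrm e^{-Y/18}\big)\le0.01.$$

*The final fit.* The only $d$-column is $F$, so $F/\Delta$ is a rational combination of $\mathbf U$. By (3) and Hoeffding's inequality, it fits two thirds of the last samples with probability at least $0.99$.

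For any $D$ of these nodes, $\det[U_j(\mathbf u[i])]$ is a nonzero polynomial in their blocks, because the $U_j$ are linearly independent. By Lemma 5, all these determinants are nonzero with probability $1-O(d/Y)\ge0.99$. Two combinations that each fit two thirds of the samples agree at $D$ nodes, and are then equal. So the answer is unique, and trying all subsets of $D$ samples finds it.

*Cost.* The forms are never expanded. The current list is stored as an integer matrix that expresses it in the extended list at the start of step $k$. At the end of the step, this matrix is the $k$-th core. Its entries have $O(s)$ bits by Cramer's rule for the Gram system, since both lists have norms $O(M)$.

Extension changes the Gram matrix $\boldsymbol\Gamma$ to $\boldsymbol\Gamma\otimes\mathbf I_m$, and lattice reduction needs only Gram matrices. A basis of the sublattice in Step 2 is found by linear algebra modulo $q$. The list is evaluated at a node by multiplying cores. Correct outputs have $O(s)$ bits, so longer ones can be replaced by zero. All steps therefore take polynomial time.

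The result is a train of rank at most $D_0$. To minimize its ranks, sweep from the left and express the rows of each partial product in a maximal independent subset of them, chosen among the extensions of the previous subset. Then do the same with columns from the right. Both partial products at each cut now have full rank, so the bond dimensions equal the dimensions of the column spaces. The new entries are quotients of minors of bounded order, and their lengths remain polynomial. ■

*Remark 8.* GRH enters only through Proposition 7. For $\mathcal O=\mathbb Z$ without GRH, Algorithm 1 might report failure, but it returns a wrong answer with probability at most $0.05$.

## IV. The Role Of Precision

For $\mathcal O=\mathbb Z$, additive errors below $2^{-C's}$ are harmless if the constant $C'$ is large enough. The correct values of $F/\Delta$ have denominators at most $M$, and continued fractions restore them. Polynomially many correct bits per output are therefore sufficient.

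Tolerance of inverse polynomial noise should not be expected, for the reason that underlies [15]. With $m=2$ and $p=r=1$, the model contains $\mathrm e^{2\pi\mathrm i\mathbf k^T\mathbf x}$ for every $\mathbf k\in\{0,1\}^d$. A sample for learning with errors consists of a random $\mathbf x$ and the number $\mathbf k^T\mathbf x+\varepsilon\bmod1$. Move $\mathbf x$ as in the second example of Remark 3, with $B=d$. Exponentiation then gives the function value at the new node up to an error of $2\pi|\varepsilon|+2^{-\Omega(d)}$.

A version of Corollary 2 that tolerated all additive errors up to $d^{-c}$ would thus solve learning with errors for binary secrets and inverse polynomial noise. That problem is believed to be hard, on the basis of reductions from worst-case lattice problems [20], [21].

## V. Conclusion

For fixed rank and degree, every Fourier tensor train with rational cores can be recovered in polynomial time from exact values at spread random nodes, even with random outliers. This holds under GRH for nodes with rational sines and cosines, and unconditionally over a suitable fixed cyclotomic field. In this setting, the model of [1] avoids the curse of dimensionality in learning as well as in storage.

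The result makes no claim about alternating least squares, and the exponent is too large for practical use. Reducing the exponent and removing GRH in case (A) remain open.

## Appendix: Proof of Proposition 7

Throughout, $\mathbf U$ is admissible at position $k$ and $D>D_0$. We first find a complex arc along which all columns vanish to higher order than some $U_j$. We then transfer this arc to a small prime.

**Lemma 9.** *There are a set $S$ of at most $r$ of the first $k$ blocks, an index $j$ and an integer $0\le e<E$ with the following property. Let the other blocks $\mathbf w$ among the first $k$ have algebraically independent complex entries. Then there are a vector $\mathbf u_S(\tau)$ of complex polynomials of degree at most $e$ and a number $\lambda\ne0$ such that, for all $\mu$,*

$$F_\mu(\mathbf u_S(\tau),\mathbf w)\equiv0,\qquad U_j(\mathbf u_S(\tau),\mathbf w)\equiv\lambda\tau^e\pmod{\tau^{e+1}}.\tag{6}$$

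*Proof:* Set the first entry of each block to one. Let $\rho$ be the generic rank of the Jacobian of

$$\varphi:=(U_2/U_1,\dots,U_D/U_1).$$

Choose a point with $U_1\ne0$ and $\rho$ coordinates whose Jacobian columns are independent there. By the constant rank theorem, $\varphi$ has the same local image as its restriction to the corresponding coordinate plane through this point. A linear combination of the $U_j$ that vanishes on the plane therefore vanishes near the point, and so it is trivial. The restrictions are polynomials of degree at most $n$ in each of $\rho$ variables. This gives $D\le(n+1)^\rho$, and hence $\rho\ge r$.

Choose a nonzero $r\times r$ minor of the Jacobian. Let $t_1,\dots,t_r$ be its coordinates, and let $S$ consist of the blocks that contain them. After $\mathbf w$ is substituted, this minor, $U_1$ and all nonzero columns remain nonzero as functions of the blocks in $S$.

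If $F=0$, a constant arc with $U_1\ne0$ satisfies (6). Otherwise, let $L_1,\dots,L_r$ be columns that span all columns, with $L_1\ne0$ and repetitions allowed. Choose a point $\mathbf t^*$ at which $U_1$, $L_1$ and the minor are nonzero, and freeze all coordinates except $t_1,\dots,t_r$. On the resulting copy of $\mathbb C^r$, the map $\varphi$ is injective near $\mathbf t^*$.

The $r-1$ equations

$$L_i(\mathbf t)L_1(\mathbf t^*)=L_1(\mathbf t)L_i(\mathbf t^*),\qquad i=2,\dots,r,$$

have degree at most $rn$. A component of their zero set through $\mathbf t^*$ has positive dimension. By Bézout's inequality [22], its degree is at most $(rn)^{r-1}$. Cutting with hyperplanes through $\mathbf t^*$ if necessary, we obtain an irreducible curve $\Gamma\ni\mathbf t^*$ with the same degree bound. On $\Gamma$, every column is a constant multiple of $L_1$.

Since $\varphi$ is not constant on $\Gamma$, some ratio $U_j/L_1$ is not constant either. This ratio has a pole on the compact Riemann surface $\widetilde\Gamma$ that normalizes the projective closure of $\Gamma$.

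Each block in $S$ defines a holomorphic map $\widetilde\Gamma\to\mathbb P^{\nu-1}$. It is given by affine linear functions on $\Gamma$, so it pulls the hyperplane bundle back to a bundle of degree at most $\deg\Gamma$. Thus $L_1$ is a nonzero section of a line bundle of degree at most $rn\deg\Gamma\le E$. It vanishes to order at most $E$ at every point.

Let $\tau$ be a local coordinate centered at the pole, and lift the blocks in $S$ to nonvanishing holomorphic vectors $\mathbf u_S(\tau)$. Along this arc,

$$e:=\operatorname{ord}U_j<\operatorname{ord}L_1\le E,$$

and every column has order at least $\operatorname{ord}L_1$. Truncating $\mathbf u_S(\tau)$ after degree $e$ gives (6). ■

It is enough to impose (6) on $U_j$ and $r$ spanning columns. Add an unknown $\lambda'$ and the equation $\lambda\lambda'=1$. Then (6) becomes a solvable polynomial system for $\lambda$, $\lambda'$ and the coefficients of the arc. Its own coefficients lie in $\mathbb Z[\mathbf w]$. The number of equations, the number of unknowns and the degrees are at most a constant $a=a(\nu,n,r)$.

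**Lemma 10.** *Consider a system of at most $a$ equations of degree at most $a$ in at most $a$ unknowns, with coefficients in $\mathbb Z[\mathbf w]\subset\mathbb C$. Suppose that it has a complex solution. Then it has a solution in a ring*

$$\mathcal A=\mathbb Z[\mathbf w,1/R][\theta]/(P),$$

*where $P\in\mathbb Z[\mathbf w][\theta]$ is monic of positive degree in $\theta$, and $R\in\mathbb Z[\mathbf w]$ is a nonzero multiple of its discriminant. Both $P$ and $R$ arise by substituting the coefficients of the system into integer polynomials from a finite list that depends only on $a$.*

*Proof:* Let $\mathbf c$ denote the coefficient vector of a general system of this size. Consider triples $(P,R,\mathbf Z)$ of integer polynomials, where $P(\mathbf c,\theta)$ is monic of positive degree in $\theta$, $R(\mathbf c)$ is a multiple of its discriminant, and $\mathbf Z(\mathbf c,\theta)$ is a vector. Say that a triple *covers* a complex vector $\mathbf c$ if $R(\mathbf c)\ne0$ and $\mathbf Z(\mathbf c,\theta)/R(\mathbf c)$ solves the system modulo $P(\mathbf c,\theta)$. Each triple covers a constructible set.

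Every $\mathbf c$ with a solvable system is covered. Indeed, by the Nullstellensatz, there is a solution in a finite extension of $\mathbb Q(\mathbf c)$. Choose a primitive element $\theta$, and scale it so that its monic minimal polynomial has coefficients in $\mathbb Z[\mathbf c]$. The discriminant is nonzero. Writing the solution in powers of $\theta$ and clearing denominators gives a triple.

By Chevalley's theorem, the solvable vectors $\mathbf c$ form a constructible set. A countable cover of a complex constructible set by constructible sets has a finite subcover. This follows by induction on the dimension, because an irreducible complex variety is not a countable union of proper closed subvarieties. Finitely many triples therefore suffice.

Apply one of them to the given system. Since $P$ is monic, division by $P$ stays within $\mathbb Z[\mathbf w,1/R][\theta]$. The equations thus hold in $\mathcal A$. ■

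Let $a'$ be the largest degree in $\theta$ in this finite list. It depends only on $(\nu,n,r)$. The constant in case (B) is $\ell_0:=2\cdot a'!$, so that $a'!$ divides $g$.

Apply Lemma 10 to the system (6). The resulting $P$ and $R$ have degree $O(1)$ in each block of $\mathbf w$, and the absolute values of their coefficients sum to at most $2^{O(s)}$.

We now substitute the random blocks of a sample for $\mathbf w$. Call an inert prime $q\in(Y,2Y]$ *good for* $\mathbf w$ if $\Delta R(\mathbf w)\not\equiv0\pmod q$ and $P(\mathbf w,\theta)$ has a root in $\mathcal O/q\mathcal O$.

**Lemma 11.** *Under (A) or (B), a good prime exists with probability at least $1/(8a')$.*

*Proof:* *Case (A).* By Lemma 5, $R(\mathbf w)\ne0$ with probability at least $1/2$. Fix such a $\mathbf w$, and let $K$ be the number field generated by a root of the monic integer polynomial $P(\mathbf w,\theta)$. Its degree is at most $a'$. Its discriminant divides $R(\mathbf w)$, which has $O(s)$ bits.

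Under GRH, the number of prime ideals of $K$ with norm at most $x\ge2$ is

$$\operatorname{Li}(x)+O\big(\sqrt x\,(\log|\operatorname{disc}K|+[K:\mathbb Q]\log x)\big),$$

with an absolute implied constant [23], [24]. Since $Y=C_0s^5$, there are $\Omega(Y/\log Y)$ prime ideals with norm in $(Y,2Y]$. Only $O(\sqrt Y)$ of them have residue degree above one, and only $O(s)$ divide $\Delta R(\mathbf w)$. Any remaining one has a prime norm $q$, and the chosen root reduces to a root in $\mathbb F_q$. This $q$ is good.

*Case (B).* Fix an inert prime $q\in(Y,2Y]$ that divides neither $\Delta$ nor some chosen nonzero coefficient of $R$. This excludes only $O(s)$ primes. Put $\mathbb F:=\mathcal O/q\mathcal O$, a field with $q^g$ elements.

Modulo $q$, the polynomial $P$ has at most $a'$ absolutely irreducible factors, which can be taken monic in $\theta$. The Frobenius map permutes them. Each is therefore defined over an extension of $\mathbb F_q$ of degree at most $a'$. Since $a'!$ divides $g$, each is defined over $\mathbb F$.

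Let $h$ be the number of variables in $\mathbf w$. If $h=0$, the factors are linear and $q$ is good. Otherwise, we use the estimate of Cafure and Matera [25]: the number of zeros in $\mathbb F^{h+1}$ of an absolutely irreducible polynomial over $\mathbb F$ of degree $\delta$ differs from $|\mathbb F|^h$ by at most

$$(\delta-1)(\delta-2)|\mathbb F|^{h-1/2}+5\delta^{13/3}|\mathbb F|^{h-1}.$$

Here $\delta=O(d)$ and $|\mathbb F|\ge C_0s^5$, so a factor has at least $|\mathbb F|^h/2$ zeros. Each $\mathbf w$ accounts for at most $a'$ of them. Thus $P(\mathbf w,\theta)$ has a root for at least a fraction $1/(2a')$ of all $\mathbf w\in\mathbb F^h$.

For spread blocks, this event has probability at least $(1-1/Q)^d/(2a')\ge1/(4a')$. By Lemma 5, $R(\mathbf w)\equiv0\pmod q$ has probability $O(d/Y)\le1/(8a')$. ■

*Proof of Proposition 7:* The ring $\mathcal A$ is torsion-free over $\mathbb Z$, and every column is a rational combination of the spanning columns. Hence (6) holds in $\mathcal A[\tau]$ for all columns, and $\lambda$ is a unit of $\mathcal A$.

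Condition on a value of $\mathbf w$ that has a good prime $q$. The root of $P(\mathbf w,\theta)$ modulo $q$ is simple, because the discriminant divides $R(\mathbf w)$. By Hensel's lemma, it lifts to a root modulo $q^{e+1}$. Since $R(\mathbf w)$ is a unit modulo $q^{e+1}$, this root defines a ring homomorphism

$$\mathcal A[\tau]\to\mathcal O/q^{e+1}\mathcal O,\qquad\tau\mapsto q.$$

The image of the arc is a residue class for the blocks in $S$. If the sample lies in this class, then (6) gives

$$v_q(U_j(\mathbf u))=e,\qquad v_q(F_\mu(\mathbf u))\ge e+1\quad\text{for all }\mu.$$

Every column then has a larger valuation than $\min_iv_q(U_i(\mathbf u))$. By (5), the signature at $q$ is valid.

The blocks in $S$ are independent of $\mathbf w$, and $q^{e+1}\le(2Y)^E\le Q$. They therefore lie in the required class with probability at least $2^{-r}(2Y)^{-g\nu rE}$. By Lemma 11, the total probability is at least

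$$\frac{2^{-r}}{8a'}(2Y)^{-g\nu rE}\ge(2Y)^{-g\nu rE-1}.\qquad■$$
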